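# The extension problem for total asymptotically strict pseudocontractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a total asymptotically $\kappa$-strict pseudocontraction, given on a closed convex subset of a real Hilbert space $H$, be extended to a mapping of the same type on all of $H$? We show that, for $\dim H\ge2$ and $\kappa,\sigma\in[0,1)$, a total asymptotically $\sigma$-strict extension always exists if and only if $\sigma\ge\kappa/(1-\kappa)$. In contrast with the Kirszbraun–Valentine theorem, no positive constant can be preserved in general, and for $\kappa\ge1/2$ there may be no extension in the class at all. Sufficiency comes from a known composition estimate. Necessity is the main result. It is proved with an explicit involution of a planar convex body, or of a cylinder over it, and it also applies to discontinuous extensions.

**AMS Subject Classification:** 47H09; 47H05; 54C20.

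**Keywords:** total asymptotically strict pseudocontraction, Kirszbraun–Valentine theorem, extension of mappings, involution, split feasibility problem

## 1. Introduction and preliminaries

In what follows, $H$ is a real Hilbert space, $G\subset H$ is a nonempty closed convex set, and $P_G$ is the metric projection onto $G$. We write $F(T)$ for the set of fixed points of $T$.

Browder and Petryshyn [1] considered mappings satisfying
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\qquad x,y\in G.\tag{1.1}$$
Such a mapping is a *$\kappa$-strict pseudocontraction* if $\kappa\in[0,1)$ and a *pseudocontraction* if $\kappa=1$. The latter condition says that $I-T$ is monotone. The case $\kappa=0$ gives the nonexpansive mappings.

Conditions that impose (1.1) on the powers of $T$, up to vanishing errors, were studied by Goebel and Kirk [2] for $\kappa=0$, by Schu [3] for $\kappa=1$, and by Qihou [4] for $\kappa<1$. Yang, Chang, Cho and Kim [5] introduced the following class for $\kappa<1$. It is convenient to allow $\kappa=1$ as well.

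**Definition 1.1** For $\kappa\in[0,1]$, let $\mathcal T_\kappa(G)$ consist of the mappings $T:G\to G$ such that
$$\|T^nx-T^ny\|^2\le\|x-y\|^2+\kappa\|(I-T^n)x-(I-T^n)y\|^2+\varepsilon_n(\|x-y\|)\tag{1.2}$$
for all $x,y\in G$ and $n\ge1$. Here $\varepsilon_n(r)=\mu_n\phi(r)+\xi_n$, where $\{\mu_n\}$ and $\{\xi_n\}$ are nonnegative sequences tending to zero and $\phi:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, with $\phi(0)=0$. For $\kappa<1$, these mappings are the *total asymptotically $\kappa$-strict pseudocontractions*.

With $d=(I-T^n)x-(I-T^n)y$, inequality (1.2) is equivalent to
$$\langle d,x-y\rangle\ge\frac{1-\kappa}{2}\|d\|^2-\frac12\varepsilon_n(\|x-y\|).\tag{1.3}$$
We use (1.1) in the corresponding form, without the error term. A mapping is *uniformly Lipschitzian* if its powers have a common Lipschitz constant.

In [5], this class is used to study a multiple-set version of the split feasibility problem of Censor and Elfving [6]. Given a bounded linear operator $A:H_1\to H_2$, one seeks $x\in\bigcap_{i=1}^NF(S_i)$ with $Ax\in\bigcap_{i=1}^NF(T_i)$. The proposed iteration, with subscripts of the mappings read modulo $N$, is
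$$u_n=x_n+\gamma A^*(T_n^n-I)Ax_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nS_n^nu_n.\tag{1.4}$$
The problem is posed there for mappings of the whole spaces. The convergence theorem, however, takes self-mappings of closed convex subsets, and its hypotheses do not keep $u_n$ and $Ax_n$ in those subsets. This raises a question: *does every total asymptotically strict pseudocontraction extend to one on the whole space, and with what constant?*

For the single inequality (1.1), nothing is lost. If $\kappa<1$, that inequality says that $\kappa I+(1-\kappa)T$ is nonexpansive, and every nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$ by the Kirszbraun–Valentine theorem [7,8]. There are constructive versions of this theorem [9,10] and a version equivariant under groups of linear isometries [11]. These results do not give (1.2) for the powers of the extension when $\kappa>0$.

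Another approach is to extend $S:G\to G$ by $SP_G$, whose powers are $S^nP_G$. The composition formula of Bartz, Dao and Phan [12, Proposition 2.5] leads to the constant $\kappa/(1-\kappa)$ when $\kappa<1/2$. We prove that, in dimension at least two, no other choice of extension improves this bound in general.

We need two lemmas. The first adapts the classical construction of an idempotent in a compact semigroup [13].

**Lemma 1.2** Let $E\subset H$ be a finite-dimensional subspace, let $C_0\subset E$ be closed and convex, and put $C=C_0+E^\perp$. Let $T\in\mathcal T_\sigma(C)$, where either $\sigma<1$, or $\sigma=1$ and $T$ is uniformly Lipschitzian. Suppose that $p+E^\perp\subset F(T)$ for some $p\in C_0$. Then there are Lipschitzian mappings $R,U:C_0\to C_0$, satisfying (1.1) with constant $\sigma$, such that:

(i) $R$ is a pointwise limit on $C_0$ of even powers of $T$, and $U$ is a pointwise limit of odd powers;

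(ii) $K=F(R)$ is closed and convex, $R(C_0)=K$, and $U=UR$;

(iii) $U$ maps $K$ bijectively onto $K$, and $(U|_K)^{-1}$ is a pseudocontraction.

**Proof** There is a constant $\Lambda$ such that
$$\|T^nx-T^ny\|\le\Lambda\Big(\|x-y\|+\sqrt{\varepsilon_n(\|x-y\|)}\Big),\qquad x,y\in C.\tag{1.5}$$
For $\sigma=1$ this holds by hypothesis. For $\sigma<1$ it follows by rewriting (1.3) as
$$\|\sigma(x-y)+(1-\sigma)(T^nx-T^ny)\|^2\le\|x-y\|^2+(1-\sigma)\varepsilon_n(\|x-y\|).$$
Taking $y=p$ shows that every orbit is bounded.

Let $Q$ be the orthogonal projection onto $E^\perp$, and fix $x\in C_0$ and $r>0$. If $QT^nx\ne0$, apply (1.3) to $x$ and the fixed point $p-rQT^nx/\|QT^nx\|$. This gives
$$r\|QT^nx\|\le\|x-T^nx\|\,\|x-p\|+\tfrac12\varepsilon_n(\|x-p\|+r).$$
Letting $n\to\infty$ and then $r\to\infty$, we obtain $QT^nx\to0$.

By (1.5) and a diagonal argument on a countable dense subset of $C_0$, every sequence of powers with exponents tending to infinity has a subsequence converging pointwise on $C_0$. Each limit is a $\Lambda$-Lipschitzian self-mapping of $C_0$ satisfying (1.1) with constant $\sigma$. If $T^{n_j}\to f$ and $T^{k_j}\to g$ in this sense, then (1.5) gives $T^{n_j+k_j}\to fg$. In particular, $fg=gf$.

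Choose even positive integers $n_j$ with $n_{j+1}\ge3n_j$ and $T^{n_j}\to f$, and put $k_j=n_{j+1}-2n_j$. Along a subsequence of the indices $j$, we have $T^{k_j}\to g$ and $T^{k_j\pm1}\to g_\pm$. These four limits commute, and
$$f=f^2g,\qquad g_+g_-=g^2.$$
Set $R=fg$, $U=Rfg_+$ and $V=Rfg_-$. All three are limits of powers, (i) holds, and
$$R^2=R,\qquad UR=RU=U,\qquad VR=RV=V,\qquad UV=VU=R.$$
This proves (ii) and (iii), except for the convexity of $K$.

Let $x$ be a convex combination of fixed points of $R$. Monotonicity gives $\langle y-Ry,y-x\rangle\ge0$ for every $y\in C_0$. Take $y=x-s(x-Rx)$, divide by $s$, and let $s\downarrow0$. It follows that $Rx=x$. ∎

The second lemma uses Minty's description of the zeros of a monotone mapping [14]. Its conclusion resembles the classical fact that the rulings of a developable graph continue to the boundary [15], but it needs no differentiability.

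**Lemma 1.3** Let $K\subset\mathbb R^2$ be closed and convex. Let $U:K\to K$ be a continuous bijection such that $U$ and $U^{-1}$ are pseudocontractions, and put $B=I-U$. Suppose that, in a neighbourhood of a point $q\in\operatorname{int}K$, the level set $\{x:Bx=Bq\}$ coincides with a line $\ell$. Then $Bx=Bq$ for all $x\in\ell\cap K$.

**Proof** The assumptions on $U$ and $U^{-1}$ give
$$\langle Bx-By,x-y\rangle\ge0,\qquad\langle Bx-By,Ux-Uy\rangle\le0\qquad(x,y\in K).\tag{1.6}$$
Let $Z=\{x\in\operatorname{int}K:Bx=Bq\}$. An interior point $x$ belongs to $Z$ exactly when
$$\langle By-Bq,y-x\rangle\ge0\qquad\text{for all }y\in K.$$
Necessity follows from (1.6), and sufficiency follows by letting $y$ tend to $x$ from every direction. Thus $Z$ is convex. It is therefore an interval in $\ell$, relatively closed in $\ell\cap\operatorname{int}K$, with $q$ in its relative interior.

Suppose that $Z\ne\ell\cap\operatorname{int}K$. Then $Z$ has an endpoint $z\in Z$, and $z\ne q$. Put $e=(z-q)/\|z-q\|$, and choose a unit vector $e'\perp e$. Since $Uz-Uq=z-q$, there is a closed disc in $\operatorname{int}K$, with centre $z$ and radius $r>0$, on which
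$$\langle e,x-q\rangle>0,\qquad\langle e,Ux-Uq\rangle>0.$$

The semicircle from $z-re'$ through $z+re$ to $z+re'$ misses $Z$. By (1.6) with $y=z$, the function $\langle Bx-Bq,e'\rangle$ is nonpositive at its first endpoint and nonnegative at its last. Hence $Bx-Bq=se$ for some $x$ on the semicircle and some $s\in\mathbb R$. The two inequalities (1.6) with $y=q$ give $s\ge0$ and $s\le0$. Thus $x\in Z$, a contradiction.

Finally, $\ell\cap\operatorname{int}K$ is dense in $\ell\cap K$, and $B$ is continuous. ∎

## 2. The extension problem

In conclusion (II) below, the extension may have its own error sequences and gauge function, and it may have new fixed points. When $\sigma<1$, it need not be continuous.

**Theorem 2.1** Let $H$ be a real Hilbert space.

(I) If $0\le\kappa\le1/2$, $G\subset H$ is nonempty, closed and convex, and $S\in\mathcal T_\kappa(G)$, then
$$SP_G\in\mathcal T_{\kappa/(1-\kappa)}(H),$$
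with the same $\mu_n$, $\xi_n$ and $\phi$. This extension has the same fixed points as $S$, and it is uniformly Lipschitzian if $S$ is.

(II) Let $\dim H\ge2$ and $0<\kappa<1$. There are a closed convex set $G\subset H$ with nonempty interior, compact if $\dim H=2$, and a $\kappa$-strict pseudocontraction $S:G\to G$ with $S^2=I$ and $F(S)\ne\emptyset$, having the following property.

Let $C\subset H$ be closed and convex with $G\subset\operatorname{int}C$, and let $T\in\mathcal T_\sigma(C)$ extend $S$. Assume that either $\sigma<1$, or $\sigma=1$ and $T$ is uniformly Lipschitzian. Then
$$\sigma\ge\frac{\kappa}{1-\kappa}.$$

Since every power of the mapping in (II) is $S$ or $I$, that mapping is uniformly Lipschitzian and satisfies (1.2) with $\mu_n=\xi_n=0$.

### Proof of conclusion (I)

This is the computation of [12, Proposition 2.5], with the error term retained. Write $P=P_G$ and $T=SP$, so that $T^n=S^nP$. For $x,y\in H$, put
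$$a=Px-Py,\qquad b=x-y-a,\qquad c=(I-S^n)Px-(I-S^n)Py.$$
Then $d=(I-T^n)x-(I-T^n)y=b+c$. The projection satisfies $\langle a,b\rangle\ge0$ and $\|a\|\le\|x-y\|$. Writing $\varepsilon=\varepsilon_n(\|x-y\|)$, we obtain from (1.3)
$$\langle d,x-y\rangle\ge\frac{1-\kappa}{2}\|c\|^2+\|b\|^2+\langle b,c\rangle-\frac\varepsilon2.\tag{2.1}$$
Now $\|b\|^2+\langle b,c\rangle=\|d\|^2-\langle d,c\rangle$. Completing the square in $c$ gives
$$\langle d,x-y\rangle\ge\Big(1-\frac1{2(1-\kappa)}\Big)\|d\|^2-\frac\varepsilon2
=\frac12\Big(1-\frac\kappa{1-\kappa}\Big)\|d\|^2-\frac\varepsilon2.$$
The remaining assertions hold because $T(H)\subset G$ and $P$ is nonexpansive.

### Proof of conclusion (II)

We construct an involution that translates the chords of a planar convex body. The lines containing these chords cross arbitrarily close to the body, and Lemma 1.3 prevents the set $K$ of Lemma 1.2 from containing the crossings. The lower bound is then obtained at the boundary of $K$.

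Throughout, $M=2/(1-\kappa)>2$.

**(1) We construct the involution in the plane.**

Use coordinates $(u,v)$ in $\mathbb R^2$. For $t\ge0$, define a line and its unit normal by
$$\ell_t=\{(u,v):v=t^3u+t^4\},\qquad \eta_t=\frac{(-t^3,1)}{\sqrt{1+t^6}}.$$
For a small $\delta\in(0,1)$, to be chosen below, set
$$\omega(t)=-\int_t^\delta\frac{4Ms^3(1-s)}{1+s^6}\,(-s^3,1)\,ds,\qquad0\le t\le\delta.$$
Then $\omega(\delta)=0$. The curve $\omega$ is injective, since its second coordinate is strictly increasing.

The line $\ell_t$ meets the parabola $v=u^2$ at the points $p_\pm(t)=(u_\pm(t),u_\pm(t)^2)$, where
$$u_\pm(t)=\frac{t^2}{2}\Big(t\pm\sqrt{4+t^2}\Big),\qquad -t^2\le u_-(t)\le u_+(t)\le2t^2\quad(0\le t\le\delta).\tag{2.2}$$
Let $J_t$ be the chord joining these points, so that $J_0=\{0\}$. Write
$$p_\pm(t)-\omega(t)=(X_\pm(t),Y_\pm(t)).$$
The derivatives of these functions are analytic near zero and independent of $\delta$. They satisfy
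$$X_\pm'(t)=\pm2t+O(t^2),\qquad Y_\pm'(t)=-4(M-1)t^3+O(t^4).$$
Consequently, the slopes $Y_\pm'/X_\pm'$ extend analytically to zero and equal $\mp2(M-1)t^2+O(t^3)$. We may therefore choose $\delta$ so that, on $[0,\delta]$:

- $u_+$, $X_+$ and $Y_-'/X_-'$ are strictly increasing;
- $u_-$, $X_-$ and $Y_+'/X_+'$ are strictly decreasing;
- $4M(1-t)/(4+6t)\ge2$.

The curves $(X_\pm,Y_\pm)$ start at the same point with slope zero and end at $p_\pm(\delta)$. Together they form the graph of a strictly concave function $h$ on $[u_-(\delta),u_+(\delta)]$. Hence
$$G_0=\{(u,v):u_-(\delta)\le u\le u_+(\delta),\ u^2\le v\le h(u)\}$$
is a compact convex set with nonempty interior. The chord $J_\delta$ divides it into a closed lower cap $G_-$ and a closed upper cap $G_+$.

The chords $J_t$, $0\le t\le\delta$, partition $G_-$. They are disjoint because their endpoints are strictly nested on a strictly convex arc. They cover the cap by the intermediate value theorem, applied on each vertical line. In the same way, the chords $J_t-\omega(t)$ partition $G_+$. Thus
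$$S_0x=x-\omega(t)\qquad(x\in J_t)$$
defines a bijection from $G_-$ onto $G_+$ that fixes $J_\delta$ pointwise. By compactness and uniqueness, the parameter $t$ depends continuously on $x$, so this bijection is a homeomorphism. Define $S_0$ on $G_+$ to be its inverse. We obtain a continuous involution of $G_0$.

**(2) We show that $S_0$ is a $\kappa$-strict pseudocontraction.**

Let $z=(u,v)\in\ell_t$, where $0<t<\delta$ and $4t+3u>0$. The implicit function theorem gives a smooth function $\tau$ near $z$ with $\tau(z)=t$ and $x\in\ell_{\tau(x)}$. Its gradient at $z$ is $(-t^3,1)/(t^2(4t+3u))$. Therefore
$$(\omega\circ\tau)'(z)\,y=m\langle\eta_t,y\rangle\eta_t,\qquad m=\frac{4Mt(1-t)}{4t+3u}.\tag{2.3}$$

By (2.2), this computes the derivative of $I-S_0$ at every interior point of $G_-$. At such a point,
$$2\le\frac{4M(1-t)}{4+6t}\le m\le\frac{4M(1-t)}{4-3t}\le M.$$
The derivative of $S_0$ there is symmetric, with eigenvalues $1$ and $1-m$. By the inverse function theorem, the derivative of $I-S_0$ at the corresponding interior point of $G_+$ is symmetric, with eigenvalues $0$ and $m/(m-1)\in(1,2]$.

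Thus the derivative of $I-S_0$ is symmetric with spectrum in $[0,M]$ throughout $\operatorname{int}G_0\setminus J_\delta$. A segment joining two points $x,y$ of this set meets $J_\delta$ at most once. Integration along it gives
$$d=(I-S_0)x-(I-S_0)y=W(x-y),$$
where $W$ is symmetric and $0\le W\le MI$. Hence
$$\langle d,x-y\rangle\ge\frac1M\|d\|^2=\frac{1-\kappa}{2}\|d\|^2.$$
By continuity, this holds for all $x,y\in G_0$.

Identify $\mathbb R^2$ with a two-dimensional subspace $E$ of $H$, and put
$$G=G_0+E^\perp,\qquad S(x+x')=S_0x+x'\quad(x\in G_0,\ x'\in E^\perp).$$
Then $S$ is a $\kappa$-strict pseudocontraction, $S^2=I$, and $J_\delta+E^\perp\subset F(S)$.

**(3) We show that the origin lies on the boundary of $K$.**

Let $C$, $T$ and $\sigma$ be as in the theorem. Since $C$ is closed and convex and contains $E^\perp$, it has the form $C_0+E^\perp$. Moreover, $G_0$ lies in the interior of $C_0$ relative to $E$. Apply Lemma 1.2 to obtain $R$, $U$ and $K$, and put $B=I-U$. From now on, we work in $E$.

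By Lemma 1.2(i), $R=I$ and $U=S_0$ on $G_0$. In particular, $G_0\subset K$. For $0<t<\delta$, the level set $\{B=\omega(t)\}$ coincides with $\ell_t$ inside $\operatorname{int}G_-$. Lemma 1.3 gives
$$Bx=\omega(t)\qquad(x\in\ell_t\cap K,\ 0<t<\delta).\tag{2.4}$$

The lines $\ell_t$ and $\ell_{2t}$ meet at $(-15t/7,-8t^4/7)$. For $0<t<\delta/2$, this point is outside $K$, because $\omega(t)\ne\omega(2t)$. Letting $t\downarrow0$ shows that $0\in\partial K$.

A supporting line of $K$ at zero also supports $G_-$, so it must be $v=0$. Consequently,
$$\beta(u)=\min\{v:(u,v)\in K\}$$
is a convex function near zero, and $0\le\beta(u)\le u^2$. Since $h(0)>0$, the set $K$ coincides with the epigraph of $\beta$ near the origin.

**(4) We prove that $\sigma\ge\kappa/(1-\kappa)$.**

Choose a small $u<0$ at which $\beta$ is differentiable. Such points exist arbitrarily close to zero. Comparing $\beta'(u)$ with the secant slopes on $[2u,u]$ and $[u,0]$ gives
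$$-4|u|\le\beta'(u)\le0.$$
Put $z=(u,\beta(u))$. The function $t^3(t+u)$ vanishes at $t=|u|$ and exceeds $u^2$ at $t=2\sqrt{|u|}$. Thus $z\in\ell_t$ for some
$$|u|\le t\le2\sqrt{|u|}.$$
For sufficiently small $|u|$, we have $t<\delta$ and $z\in\operatorname{int}C_0$. Also $0<4t+3u<4t$. Writing $\eta=\eta_t$, we obtain from (2.3) and (2.4)
$$Bx-Bz=m\langle\eta,x-z\rangle\eta+o(\|x-z\|)\quad(x\in K,\ x\to z),\qquad m\ge M(1-t).\tag{2.5}$$

A tangent vector and the outer unit normal to $K$ at $z$ are
$$w=(1,\beta'(u)),\qquad \nu=\frac{(\beta'(u),-1)}{\sqrt{1+\beta'(u)^2}}.$$
The line $\ell_t$ crosses the boundary transversally, since
$$\langle\eta,w\rangle=\frac{\beta'(u)-t^3}{\sqrt{1+t^6}}<0.\tag{2.6}$$
Let $\Pi=\{q:\langle q,\nu\rangle\le0\}$. Then $K\subset z+\Pi$. If $q\in\operatorname{int}\Pi$, then $y_s=z+sq$ belongs to $K$ for all small $s>0$.

For small $s>0$, put $x_s=z+s\nu\in C_0$. The mapping $R$ is Lipschitzian, fixes $z$, and takes its values in $K$. We can therefore fix a sequence $s\downarrow0$ along which
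$$\frac{Rx_s-z}{s}\to p\in\Pi.$$
Apply the monotonicity of $I-R$ to $x_s$ and $y_s$, divide by $s^2$, and pass to the limit. This gives
$$\langle\nu-p,\nu-q\rangle\ge0,$$
first for $q\in\operatorname{int}\Pi$ and then, by continuity, for all $q\in\Pi$. Taking arbitrary multiples of $w$ for $q$ shows that
$$\nu-p=c\nu,\qquad c=1-\langle p,\nu\rangle\ge1.$$

Since $U=UR$, we have $Bx_s=x_s-Rx_s+B(Rx_s)$. By (2.5),
$$\frac{Bx_s-By_s}{s}\to d(q):=c\nu+m\langle\eta,p-q\rangle\eta.$$
The mapping $U$ satisfies (1.1) with constant $\sigma$ on all of $C_0$. Passing to the limit as before, we obtain
$$\langle d(q),\nu-q\rangle\ge\frac{1-\sigma}{2}\|d(q)\|^2\qquad(q\in\Pi).\tag{2.7}$$

By (2.6), we can choose $\zeta\in\mathbb R$ with $m\zeta\langle\eta,w\rangle=c/\kappa$. Take $q=p-\zeta w\in\Pi$. Then
$$d(q)=c\Big(\nu+\frac{\eta}{\kappa}\Big),\qquad\nu-q=c\nu+\zeta w.$$
Substitute these expressions in (2.7) and multiply by $\kappa^2/c^2$. With $\theta=\langle\eta,\nu\rangle$, the bound on $m$ in (2.5) gives
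$$\kappa^2+\kappa\theta+\frac1{M(1-t)}\ge\frac{1-\sigma}{2}\,(\kappa^2+2\kappa\theta+1).$$

Finally, let $u\uparrow0$ through points of differentiability of $\beta$. Then $t\to0$, $\eta\to(0,1)$ and $\nu\to(0,-1)$, so $\theta\to-1$. Since $1/M=(1-\kappa)/2$, we obtain
$$(1-\kappa)(1-2\kappa)\ge(1-\sigma)(1-\kappa)^2.$$
This is equivalent to $\sigma\ge\kappa/(1-\kappa)$. ∎

The classes $\mathcal T_\sigma$ increase with $\sigma$. Taking $C=H$ in the theorem therefore gives the answer to the question of Section 1.

**Corollary 2.2** Let $\dim H\ge2$ and $\kappa,\sigma\in[0,1)$, and let $G$ range over all nonempty closed convex subsets of $H$.

(i) Every $S\in\mathcal T_\kappa(G)$ has an extension in $\mathcal T_\sigma(H)$ if and only if $\sigma\ge\kappa/(1-\kappa)$.

(ii) Every $S\in\mathcal T_\kappa(G)$ extends to a total asymptotically strict pseudocontraction of $H$ if and only if $\kappa<1/2$.

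(iii) Every uniformly Lipschitzian $S\in\mathcal T_\kappa(G)$ has a uniformly Lipschitzian extension in $\mathcal T_1(H)$ if and only if $\kappa\le1/2$.

**Remark 2.3** The restriction on the dimension is necessary. For every $\kappa<1$, inequality (2.1) gives
$$\langle d,x-y\rangle-\frac{1-\kappa}{2}\|d\|^2\ge\frac{1+\kappa}{2}\|b\|^2+\kappa\langle b,c\rangle-\frac\varepsilon2.\tag{2.8}$$
If $\langle b,c\rangle\ge0$, this yields (1.3) with the original constant. If $\dim H=1$ and $\langle b,c\rangle<0$, then $\langle a,c\rangle\le0$, so $(1-\kappa)\|c\|^2\le\varepsilon$. The right side of (2.8) is then at least $-\frac12\|c\|^2-\frac12\varepsilon\ge-\varepsilon/(1-\kappa)$. Thus $SP_G\in\mathcal T_\kappa(H)$ in dimension one.

**Remark 2.4** The loss concerns the comparison of two arbitrary points. If $y\in F(S)$, then $b=x-P_Gx$ and $c=P_Gx-S^nP_Gx$, so $\langle b,c\rangle\ge0$. By (2.8), $SP_G$ retains (1.2) relative to fixed points for every $\kappa<1$. For a related extension result for quasinonexpansive mappings, see Aoyama [16].

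Inserting projections therefore makes (1.4) well defined and preserves the inequalities of [5, Proposition 1.3], even when Definition 1.1 cannot be preserved. We make no convergence claim for (1.4), whose exponents cause a separate difficulty. For $N=2$, $H_1=H_2=\mathbb R$, $A=S_1=T_1=T_2=I$ and $S_2=-I$, every generated sequence is constant, although the only solution is zero.

**Remark 2.5** When $\dim H>2$, the domain in Theorem 2.1(II) is an unbounded cylinder. The theorem does not determine the best constant for bounded domains in those dimensions, or for extensions to a Hilbert space strictly larger than $H$.
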